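# BEYOND THE CUTOFF: SHARP RESOLUTION LIMITS FOR PURIFIED FOURIER NEURAL OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Purification turns a Fourier neural operator (FNO) into a preconditioner by keeping the magnitudes of the Fourier diagonal of its Jacobian. The same weights run on every grid, so one network supplies a preconditioner at every resolution. We determine how good these preconditioners can be for the periodic Poisson problem on $N^d$ points, whose condition number is of order $N^2$. In one dimension, a fixed network can be mesh-independent. For $d\ge2$ and Gaussian sources with spectrum $|\xi|^{-2\gamma}$, the best growth exponent among FNOs that predict the solution is exactly $2-2/\min(\gamma,d)$. If the bounded source at which we differentiate can be chosen freely, the optimal growth is $\log N$ for $d=2$ and $N^{2-4/d}$ for $d\ge3$. For almost all weights of a GELU network, purification leaves the growth at $N^2$. At smooth sources, resetting one scalar reduces it to the optimal order $N^{2-2/d}$.

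## 1 INTRODUCTION

An FNO (Li et al., 2021) has finitely many weights and can be evaluated on arbitrarily fine grids. This is attractive for preconditioning, because fine grids are where elliptic problems become ill-conditioned.

Anonymous (2026) introduced *purification*, which replaces the source Jacobian of an FNO by the absolute value of its Fourier diagonal. That paper bounds the resulting condition number on the training grid for networks without activations. It also tests resolution transfer on a Poisson problem and finds a reduction by a factor above 220 on three successive grids. A constant reduction factor, however, leaves the growth rate $N^2$ unchanged.

Without activations, this rate cannot be improved: all multipliers beyond the Fourier cutoff are equal. Nonlinear activations act at every frequency, so the purified multipliers can keep varying far beyond the cutoff. This leads to our question: *How slowly can the condition number grow when one fixed FNO is purified on finer and finer grids?*

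Each diagonal entry splits into a constant *floor* and a summable *tail*. The inverse Laplacian has multipliers of size $|\xi|^{-2}$, which are summable only in one dimension. In higher dimensions the floor must make up the shortfall, and it then overweights the highest frequencies. Balancing these effects gives the rates in Table 1.

**Table 1:** Growth of the preconditioned condition number. The second row is sharp in the exponent, and the others are sharp up to constants.

| Setting | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Best nondegenerate FNO, best bounded source | $1$ | $\log N$ | $N^{2-4/d}$ |
| Best accurate FNO, Gaussian source | $1$ | $N^{2-2/\min(\gamma,2)}$ | $N^{2-2/\min(\gamma,d)}$ |
| GELU, almost all weights | $N^2$ | $N^2$ | $N^2$ |
| Same with floor reset, smooth source | $1$ | $N$ | $N^{2-2/d}$ |

### 1.1 Contributions

- We prove lower bounds for FNOs of any fixed depth, width and cutoff. For $d\ge2$, they rule out mesh independence unless the preconditioned operator degenerates to zero.
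- We match the bounds with explicit networks whose weights do not depend on the grid and whose prediction error is arbitrarily small.
- We determine the growth rate for almost all GELU weights, and give a correction that attains the optimal rate for smooth sources without retraining.

### 1.2 Related Work

**Circulant preconditioners.** The Fourier diagonal of a matrix defines the optimal circulant approximation of T. Chan (1988). Absolute values of circulants were used as preconditioners by Pestana & Wathen (2015). Chan & Chan (1992) studied shifted circulants for elliptic problems, and Serra Capizzano & Tyrtyshnikov (2000) proved limits on circulant preconditioning in several dimensions. Those limits arise because the system matrix is not circulant. Our system matrix is circulant, and the obstruction comes from the network.

**Neural operators across resolutions.** Lanthaler et al. (2024) bound FNO discretization error in terms of input regularity. Kim (2025) analyzes how activations transfer energy beyond the cutoff, and Subedi & Tewari (2026) study when prediction on finer grids is possible. Melchers et al. (2026) use neural operators as coarse corrections alongside a classical smoother. The view of an FNO as pointwise maps coupled by finitely many averages appears in Lanthaler et al. (2023) and underlies Lemma 2.1. The closest results to ours are the fixed-grid bound and transfer experiment of Anonymous (2026). We know of no earlier growth rate, upper or lower, for purified nonlinear networks.

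## 2 METHOD

Let $h=1/N$, and let $\langle f\rangle$ be the average over the grid $\{0,h,\dots,1-h\}^d$. Write $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and $\hat f(\xi)=\langle f\bar e_\xi\rangle$. Frequencies are taken modulo $N$ and represented in $Z_N=\mathbb Z^d\cap(-N/2,N/2]^d$. Put $Z_N^*=Z_N\setminus\{0\}$.

The periodic finite-difference Poisson matrix $A$ has eigenvalues

$$a_\xi=\sum_{i=1}^d\omega(\xi_i),\qquad \omega(k)=4N^2\sin^2(\pi k/N),\qquad 16|\xi|^2\le a_\xi\le4\pi^2|\xi|^2. \tag{1}$$

Its pseudoinverse is $A^+$. For a preconditioner with Fourier multipliers $m_\xi\ge0$, set

$$\lambda_N=\min_{\xi\in Z_N^*}a_\xi m_\xi,\qquad \Lambda_N=\max_{\xi\in Z_N^*}a_\xi m_\xi,\qquad \kappa_N=\Lambda_N/\lambda_N,$$

with $\kappa_N=\infty$ if $\lambda_N=0$. This is the condition number on mean-zero vectors. Including a corrected constant mode cannot decrease it.

The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold for all large $N$. Their constants may depend on the network and the source, but not on $N$ or the frequency.

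### 2.1 Fourier Neural Operator

As in the experiments of Anonymous (2026), the network receives the source and the coordinates:

$$v_0(x)=(s(x),x),\qquad v_{t+1}=\sigma_t\Big(W_tv_t+c_t+\sum_{k\in\mathcal K_t}\mathcal R_t(k)\hat v_t(k)e_k\Big),\qquad \mathcal G(s)=v_L. \tag{2}$$

The output is scalar. Each $\mathcal K_t\subset\mathbb Z^d$ is finite and symmetric, and $\mathcal R_t(-k)=\overline{\mathcal R_t(k)}$. Lifting and projection are layers with $\mathcal K_t=\emptyset$. Neither the architecture nor the weights depend on $N$.

Each channel has a locally Lipschitz activation. At kinks, the chain rule uses a fixed, locally bounded choice of derivative, as in automatic differentiation. Thus ReLU is allowed.

We call the FNO *smooth* if its activations are $C^\infty$ with polynomially bounded first derivative. Examples are GELU, tanh and polynomials. Products are exact in this class, since $4uv=(u+v)^2-(u-v)^2$. The class therefore also contains spatial RMS normalization with a positive regularizer.

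Let $J$ be the Jacobian of $\mathcal G$ at a grid source $s_N$. Purification uses

$$m_\xi=|\psi_\xi|,\qquad \psi_\xi=\langle\bar e_\xi\,Je_\xi\rangle. \tag{3}$$

Below, $C^\alpha$ denotes the Hölder space on $[0,1]^d$, with $\alpha>0$ not an integer.

**Lemma 2.1.** *Fix an FNO and suppose $\sup_N\|s_N\|_\infty<\infty$. Then*

$$Jw=bw+\sum_{i,j=1}^rC_{ij}f_i\langle g_jw\rangle,$$

*where $r$ is independent of $N$, and the numbers $C_{ij}$ and functions $b,f_i,g_j$ are real and uniformly bounded. Consequently,*

$$\psi_\xi=\beta_N+q_\xi,\qquad \beta_N=\langle b\rangle,\qquad q_\xi=\sum_{i,j}C_{ij}\hat f_i(\xi)\overline{\hat g_j(\xi)},\qquad \sum_{\xi\in Z_N}|q_\xi|\lesssim1. \tag{4}$$

*If the FNO is smooth and $s_N$ samples a continuous function $s$, then $C$ converges as $N\to\infty$, and $b,f_i,g_j$ extend to functions on $[0,1]^d$ that converge uniformly. If $s\in C^\alpha$, they converge in $C^\alpha$.*

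*Proof.* Appendix A.1.

Here $b$ is the derivative along the pointwise paths, with the spectral branches held fixed. One Jacobian–vector product with those branches detached therefore gives the floor $\beta_N$. The lemma also holds with a fixed number of zero-padding cells, and so do Theorems 2.2 and 2.5.

### 2.2 From Summability to Lower Bounds

Call a family of preconditioners *nondegenerate* if $\liminf_N\Lambda_N>0$. It suffices that, on each grid, a single multiplier approximates $a_\xi^{-1}$ with relative error at most $1/2$. Define

$$\rho_N=\begin{cases}1,&d=1,\\ \log N,&d=2,\\ N^{2-4/d},&d\ge3.\end{cases}$$

**Theorem 2.2.** *Let $d\ge2$, and suppose that purifying a fixed FNO at sources $s_N$ gives a nondegenerate family.*

*(a) If $\sup_N\|s_N\|_\infty<\infty$, then $\kappa_N\gtrsim\rho_N$.*

*(b) If the FNO is smooth and $s_N$ samples $s\in C^\alpha$, then $\kappa_N\gtrsim N^{2-2/\mu}$, where $\mu=\min(d/2+\alpha,d)$.*

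*The same bounds hold for any nondegenerate family $m_\xi=\Theta_N(\psi_\xi)$ with $\Theta_N:\mathbb C\to[0,\infty)$ 1-Lipschitz.*

*Proof.* Appendix A.2.

The last sentence covers shifts and clipping, even when they are tuned to the grid and the source.

### 2.3 Optimal Growth for Accurate Predictors

For a linear PDE, the source at which we differentiate need not be the right-hand side being solved. Choosing it well attains the first lower bound.

**Theorem 2.3.** *For every $d\ge1$ and $\eta>0$, there is a smooth FNO such that*

$$\sup_{\|s\|_\infty\le1}\big\langle(\mathcal G(s)-A^+s)^2\big\rangle^{1/2}\le\eta\quad\text{for all large }N,$$

*and there are sources with $\|s_N\|_\infty\le1$ at which its purification is nondegenerate and has $\kappa_N\asymp\rho_N$. For $d=1$, every choice of sources works.*

*Proof.* Appendix A.3.

The original procedure differentiates at a source drawn from the data distribution. For $\gamma>d/2$, let $s$ be the periodic Gaussian field

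$$s=\sum_{k\ne0}\sqrt{S(k)}\,\zeta_ke_k,\qquad S(k)=\sigma_s^2(4\pi^2|k|^2+\tau^2)^{-\gamma}, \tag{5}$$

sampled on each grid. The $\zeta_k$ are standard complex Gaussians, independent apart from $\zeta_{-k}=\bar\zeta_k$. An FNO is *$\eta$-accurate* if

$$\mathbb E\big\langle(\mathcal G(s)-A^+s)^2\big\rangle\le\eta^2\,\mathbb E\big\langle(A^+s)^2\big\rangle\quad\text{for all large }N.$$

Its growth exponent is $\chi(\mathcal G)=\inf\{p:\kappa_N=O(N^p)\text{ almost surely}\}$.

**Theorem 2.4.** *For every $0<\eta<1$,*

$$\inf_{\mathcal G\text{ smooth, }\eta\text{-accurate}}\chi(\mathcal G)=\begin{cases}0,&d=1,\\[2pt] 2-\dfrac{2}{\min(\gamma,d)},&d\ge2.\end{cases}$$

*The infimum is attained if $d=1$ or $\gamma\ge d$.*

*Proof.* Appendix A.4.

This theorem assumes no nondegeneracy. Any fixed improvement over the zero predictor already forces the lower bound, and higher accuracy does not change the exponent. For $d\ge2$ and $\gamma<d$, rougher sources permit better preconditioners.

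### 2.4 Recovering the Optimal Rate via a Floor Reset

A *GELU architecture* is an instance of Equation 2 with the following properties:

- Hidden widths are at least four.
- Each layer applies either GELU or the identity to all channels, and the last applies the identity.
- There are GELU layers $t_1<t_2$ and a layer $t_1<t\le t_2$ with $0\in\mathcal K_t$.

All weights are free parameters, collected in a real vector $\theta$. An example is two Fourier blocks with GELU between them, followed by a projection with one GELU hidden layer.

The *floor reset* replaces Equation 3 by

$$m_\xi=|\psi_\xi-\beta_N|+h^2. \tag{6}$$

**Theorem 2.5.** *Fix a GELU architecture and a source $s$ on $[0,1]^d$. The following hold for Lebesgue-almost every $\theta$.*

*(a) If $s$ is continuous, purification gives $\kappa_N\asymp N^2$.*

*(b) If $s$ is $C^\infty$, then $|q_\xi|\asymp\prod_i(1+|\xi_i|)^{-2}$ on $Z_N$, and the floor reset gives $\kappa_N\asymp N^{2-2/d}$.*

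*Proof.* Appendix A.5.

By Theorem 2.2(b), no smooth FNO has a better nondegenerate rate at a smooth source.

## 3 EXAMPLES

The first two examples are the building blocks of the upper bounds.

### 3.1 The corner network: an exact inverse from rank one

Let $\varphi(x)=x_1\cdots x_d$ and

$$\mathcal G_0(s)=\varphi\,\langle\varphi s\rangle. \tag{7}$$

At every source, the Jacobian has rank one and Fourier diagonal $p_\xi=|\hat\varphi(\xi)|^2$. In one variable, with $k\ne0$ and $\zeta=e^{-2\pi ik/N}$,

$$\hat x(k)=N^{-2}\sum_{j=0}^{N-1}j\zeta^j=\frac1{N(\zeta-1)},\qquad |\hat x(k)|^2=\frac1{\omega(k)}.$$

Thus, for $d=1$, **the rank-one map $s\mapsto x\langle xs\rangle$ purifies to the exact inverse of $A$ on mean-zero vectors, on every grid.** Purification can produce a perfect preconditioner from a network that does not approximate the solution map.

In general, since $\hat x(0)=(1-h)/2$,

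$$p_\xi\asymp\prod_i(1+|\xi_i|)^{-2},\qquad\text{so}\qquad |\xi|^{-2d}\lesssim p_\xi\lesssim|\xi|^{-2}\quad\text{on }Z_N^*. \tag{8}$$

### 3.2 The periodogram network: using the spectrum of the source

Let $\iota=(1,0,\dots,0)$, and let $P$ project onto the modes $j\iota$ with $1\le|j|\le\ell$. Set

$$\mathcal G_0(s)=\tfrac12\,s\,P(s^2),\qquad Jw=\tfrac12P(s^2)\,w+s\,P(sw). \tag{9}$$

The floor vanishes because $P$ removes the constant mode. The Fourier diagonal is

$$p_\xi=\big\langle|P(se_\xi)|^2\big\rangle=\sum_{1\le|j|\le\ell}|\hat s(\xi+j\iota)|^2. \tag{10}$$

This is a smoothed periodogram of the source, available at all frequencies although the network retains only $2\ell$ modes.

It also shows why Theorem 2.2 needs nondegeneracy. The bounded sources $s_N=N^{-d}\sum_{\xi\in Z_N^*}|\xi|^{-1}e_\xi$ give $\kappa_N\asymp1$, while $\Lambda_N\asymp N^{-2d}$.

### 3.3 Poisson1D and Poisson2D: comparison with reported settings

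Table 10 of Anonymous (2026) reports purified condition numbers $7.51$, $29.28$ and $116.29$ for $N=128,256,512$ in one dimension. The successive ratios are $3.90$ and $3.97$, in agreement with the rate in Theorem 2.5(a). Part (b) shows that, for almost all weights, the floor reset at a smooth source removes this growth.

The two-dimensional sources in that paper have $\gamma=2$. For the Poisson problem with such sources, the optimal exponent is exactly one.

## 4 CONCLUSION AND DISCUSSION

A fixed nonlinear FNO can precondition frequencies far beyond its cutoff. The dimension and the roughness of the source determine how well. In the optimal networks, the high-frequency multipliers come from the source spectrum or from the jump of the coordinate channels at the boundary. Theorems 2.2 and 2.5 extend to symmetric operators that are spectrally equivalent to $A$ uniformly in $N$, because the extreme preconditioned eigenvalues change by bounded factors.

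The results have three limits. First, they concern condition numbers. The upper bounds give $O(\sqrt{\kappa_N})$ Krylov iterations at fixed tolerance, but the lower bounds do not exclude faster convergence through eigenvalue clustering. Second, the optimal networks for rough sources use a quadratic activation, and we do not know whether GELU attains those rates. Third, the constants in Theorem 2.5 depend on the weights and may be large. We have not tested the floor reset numerically.

## A PROOFS

### A.1 Proof of Lemma 2.1

**Representation.** Let $z\in\mathbb R^r$ list the real and imaginary parts of $\hat v_t(k)$ for $k\in\mathcal K_t$, in blocks ordered by $t$. By induction, $v_t(x)$ is a function of $x$, $s(x)$ and the blocks of $z$ preceding $t$. Hence

$$\mathcal G(s)(x)=F(x,s(x),z),\qquad z=\langle H(\cdot,s(\cdot),z)\rangle,$$

where $F$ and $H$ are independent of $N$, and each block of $H$ depends only on earlier blocks of $z$. In particular, bounded sources give bounded $z$.

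Differentiating in the direction $w$ gives

$$\dot z=\langle\partial_sH\,w\rangle+T\dot z,\qquad T=\langle\partial_zH\rangle.$$

The matrix $T$ is strictly block triangular. The representation therefore holds with

$$b=\partial_sF,\qquad f_i=\partial_{z_i}F,\qquad g_j=\partial_sH_j,\qquad C=I+T+\dots+T^{L-1},$$

all evaluated at $(x,s(x),z)$. These quantities are uniformly bounded. Taking $w=e_\xi$ gives the formula for $\psi_\xi$. Cauchy–Schwarz and Parseval give

$$\sum_\xi|q_\xi|\le\sum_{i,j}|C_{ij}|\langle f_i^2\rangle^{1/2}\langle g_j^2\rangle^{1/2}\lesssim1.$$

**Convergence.** For a smooth FNO and continuous $s$, convergence of Riemann sums shows, block by block, that $z$ converges. Then $T$ and $C$ converge as well. For any smooth $\Psi$, the map $z\mapsto\Psi(\cdot,s(\cdot),z)$ is continuous into $C([0,1]^d)$, and into $C^\alpha$ if $s\in C^\alpha$. This proves the remaining assertions. □

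For smooth FNOs, the same formulas and the polynomial growth of the activations give a constant $p$ such that

$$|\psi_\xi|\le\mathrm{const}\cdot(1+\|s\|_\infty)^p, \tag{11}$$

uniformly in $N$, $\xi$ and $s$. For continuous $s$, write $\beta^\infty$ and $\psi_\xi^\infty$ for the limits as $N\to\infty$ with $\xi$ fixed.

**Zero padding.** Suppose $n_0$ zero cells are added on each side after lifting. Apply the argument on the padded grid and restrict to the original cells. The trigonometric factors are now evaluated at $(Nx+n_0)/(N+2n_0)$, which tends smoothly to $x$. The matrix $C$ gains a factor $(N/(N+2n_0))^d\to1$. The added cells carry bounded values and form a vanishing fraction of the grid. Thus the lemma holds with the same limits.

### A.2 Proof of Theorem 2.2

For an integer $1\le R\le N/4$, let

$$B_R=\{\xi\in Z_N:R\le\xi_i\le2R\text{ for all }i\}.$$

Put $\mu=d/2$ in case (a). In both cases $\mu\ge1$.

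**A small tail entry at each scale.** We claim that, uniformly in $R$,

$$\min_{\xi\in B_R}|q_\xi|\lesssim R^{-2\mu}. \tag{12}$$

In case (a), this follows from Equation 4 and $|B_R|\ge R^d$.

In case (b), let $f$ be one of the $f_i$ or $g_j$. Its $C^\alpha$ norm is uniformly bounded, but it need not be periodic. Set $t=\lfloor N/(4R)\rfloor/N$, so that $1/(8R)\le t\le1/(4R)$. Let $D_i$ be the cyclic forward difference with step $t$ in coordinate $i$. Fix an integer $\nu>\alpha$ and put $D=D_1^\nu\cdots D_d^\nu$.

If $x_i+\nu t<1$ for some $i$, the differences in that coordinate do not cross the boundary. Applying them first gives $|Df(x)|\lesssim t^\alpha$. The remaining points form a fraction at most $(\nu t)^d$ of the grid, and there $|Df|\lesssim1$. Hence

$$\langle|Df|^2\rangle\lesssim R^{-2\alpha}+R^{-d}.$$

On $B_R$ we have $\xi_it\in[1/8,1/2]$, so the symbol of $D$ has modulus at least $(2\sin(\pi/8))^{\nu d}$. Parseval gives $\sum_{B_R}|\hat f|^2\lesssim R^{-\min(2\alpha,d)}$. By Cauchy–Schwarz, $\sum_{B_R}|q_\xi|$ obeys the same bound. Dividing by $|B_R|$ proves Equation 12.

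**The floor is small.** Let $m_*=\Theta_N(\beta_N)$, where $\Theta_N=|\cdot|$ for purification. Then $|m_\xi-m_*|\le|q_\xi|$. Choose $\xi$ from Equation 12 with $R=\lfloor N/4\rfloor$. Since $\mu\ge1$ and $\Lambda_N\gtrsim1$,

$$m_*\le\Lambda_N/a_\xi+|q_\xi|\lesssim\Lambda_NN^{-2}. \tag{13}$$

**An intermediate frequency is underweighted.** Equations 12 and 13 give, for every admissible $R$,

$$\lambda_N\lesssim R^2(m_*+R^{-2\mu})\lesssim\Lambda_N\big(R^2N^{-2}+R^{2-2\mu}\big).$$

Taking $R=\lfloor N^{1/\mu}/4\rfloor$ yields $\kappa_N\gtrsim N^{2-2/\mu}$. This proves (b), and also (a) for $d\ge3$.

For $d=2$, sum the inequality $\lambda_N/a_\xi\le m_*+|q_\xi|$ over $Z_N^*$. Equations 1, 4 and 13 give

$$\lambda_N\log N\lesssim N^2m_*+1\lesssim\Lambda_N.\qquad\square$$

### A.3 Proof of Theorem 2.3

**A common construction.** Let $T_K$ have multiplier $T_K(\xi)=(4\pi^2|\xi|^2)^{-1}$ for $0<|\xi|\le K$, and zero elsewhere. With $\mathcal G_0$ from Equation 7 or 9, and $\delta>0$, define

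$$\mathcal G(s)=T_Ks+\delta\big(\mathcal G_0(s)+h^2s\big). \tag{14}$$

The network computes $h$ from its coordinate input as $h=1-2\langle x_1\rangle$. Equation 14 thus uses only products, affine maps and finitely supported multipliers. It is a smooth FNO with weights independent of $N$. Its purified multipliers are

$$m_\xi=T_K(\xi)+\delta(p_\xi+h^2), \tag{15}$$

since all three terms are nonnegative. For $K\ge1$, the mode $\xi=\iota$ gives $\Lambda_N\ge4/\pi^2$.

Equation 1 implies $\limsup_N\|T_K-A^+\|_2\le1/(16K^2)$. Also,

$$\big\langle(\mathcal G(s)-A^+s)^2\big\rangle^{1/2}\le\big(\|T_K-A^+\|_2+2\delta\big)\|s\|_\infty+\delta\|s\|_\infty^3. \tag{16}$$

Large $K$ and small $\delta$ therefore give the required accuracy.

**Lemma A.1.** *Let $\mu\ge1$ and $E_N\ge1$. If $E_N^{-1}|\xi|^{-2\mu}\lesssim p_\xi\lesssim E_N|\xi|^{-2}$ on $Z_N^*$, then Equation 15 gives $\kappa_N\lesssim E_N^2N^{2-2/\mu}$, for any fixed $K\ge0$ and $\delta>0$.*

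*Proof.* We have $a_\xi m_\xi\lesssim E_N$ and

$$a_\xi m_\xi\gtrsim E_N^{-1}\big(|\xi|^{2-2\mu}+|\xi|^2N^{-2}\big).$$

The first term in parentheses is at least $N^{2/\mu-2}$ when $|\xi|\le N^{1/\mu}$. The second is at least this large otherwise. □

By Equation 8, the corner network inserted in Equation 14 gives

$$\kappa_N\lesssim N^{2-2/d}\quad\text{at every source}. \tag{17}$$

This settles $d=1$. For $d\ge2$, we need a function with prescribed Fourier magnitudes and a small maximum. The construction is modeled on the Hardy–Littlewood series (Zygmund, 1959, Chapter V).

**Lemma A.2.** *For $d\ge2$ and $n\ge1$, there is a real trigonometric polynomial $u$ whose coefficients have modulus $2^{-j}$ on $2^j\le|\xi|_\infty<2^{j+1}$ for $0\le j<n$, and vanish elsewhere, such that*

$$\|u\|_\infty^2\le C_d\begin{cases}n,&d=2,\\2^{n(d-2)},&d\ge3.\end{cases}$$

*Proof.* We use two classical bounds for $\sum_{k\in I}e^{2\pi i\phi(k)}$ over an integer interval $I$ (Graham & Kolesnik, 1991, Theorems 2.1 and 2.2).

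- *Van der Corput:* if $\phi''$ is a constant $\nu\in(0,1]$, the sum is $O(|I|\nu^{1/2}+\nu^{-1/2})$.
- *Kusmin–Landau:* if $\phi'$ is monotone and stays at distance at least $\vartheta$ from the integers, the sum is $O(1/\vartheta)$.

The $j$th shell is the disjoint union of the boxes $\pm Q_{j,i}$, $1\le i\le d$, where

$$Q_{j,i}=\{\xi:\ |\xi_l|<2^j\ (l<i),\quad 2^j\le\xi_i<2^{j+1},\quad |\xi_l|<2^{j+1}\ (l>i)\}.$$

Write $Q_{j,i}=I_1\times\dots\times I_d$, so that $|I_l|\le2^{j+2}$. For real phases $\phi_l$, put

$$u_{j,i}(x)=2^{-j}\prod_{l=1}^d\sum_{k\in I_l}e^{2\pi\sqrt{-1}\,(\phi_l(k)+kx_l)},\qquad u=\sum_{j<n}\sum_{i=1}^d2\operatorname{Re}u_{j,i}.$$

The coefficients of $u$ have the required moduli. With $\phi_l(k)=k^2/2^{j+1}$, each factor in the product is $O(2^{j/2})$. Thus $\|u_{j,i}\|_\infty=O(2^{j(d/2-1)})$, and summation proves the case $d\ge3$.

For $d=2$, replace the phase on the side $l=i$ by

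$$\phi_i(k)=\frac1n\Big(jk+\frac{(k-2^j)^2}{2^{j+1}}\Big),$$

and call the resulting factor $V_j(x_i)$. Then $|u_{j,i}|=O(2^{-j/2}|V_j|)$. Van der Corput's bound gives $|V_j|=O(2^{j/2}n^{1/2})$.

On this side, $\phi_i'$ takes values in $[j/n,(j+1)/n]$. For fixed $x_i$, at most four of the intervals $x_i+[j/n,(j+1)/n]$ lie at distance less than $1/n$ from the integers. For all other $j$, the trivial and Kusmin–Landau bounds give $|V_j|=O(\min(2^j,n))$. Therefore

$$\sum_j|u_{j,i}(x)|=O\Big(\sqrt n+\sum_{j\ge0}\min(2^{j/2},n2^{-j/2})\Big)=O(\sqrt n).\qquad\square$$

**Completing the construction.** Take $n=\lfloor(2/d)\log_2N\rfloor-2$ and $s_N=c\rho_N^{-1/2}u$. For a small constant $c>0$, Lemma A.2 gives $\|s_N\|_\infty\le1$. There is no aliasing, since $2^n\le N/4$.

Use the periodogram network with $\ell=1$ in Equation 14. Equation 10 gives $p_\xi\lesssim|\xi|^{-2}$, so $\Lambda_N\lesssim1$.

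If $0<|\xi|_\infty\le2^n-2$, at least one of $\xi\pm\iota$ lies in the spectrum of $u$. Hence $a_\xi p_\xi\gtrsim\rho_N^{-1}$. At every other nonzero frequency,

$$a_\xi h^2\gtrsim N^{4/d-2}\gtrsim\rho_N^{-1}.$$

Thus $\kappa_N\lesssim\rho_N$. Theorem 2.2(a) gives the reverse inequality. □

### A.4 Proof of Theorem 2.4

**The sampled field.** For $\alpha'<\gamma-d/2$, the field $(I-\Delta)^{\alpha'/2}s$ is stationary Gaussian with finite variance, so its $L^p$ norms have all moments for every finite $p$. By Sobolev embedding, $\|s\|_{C^\alpha}$ has all moments whenever $\alpha<\gamma-d/2$.

With $S(0)=0$, the discrete Fourier coefficients are

$$\hat s(\xi)=\sum_{j\in\mathbb Z^d}\sqrt{S(\xi+Nj)}\,\zeta_{\xi+Nj}.$$

Each is a real or circular complex Gaussian. Coefficients in distinct classes $\{\xi,-\xi\}$ modulo $N$ are independent. The terms with $j\ne0$ contribute variance $O(N^{-2\gamma})$. Hence the variances satisfy

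$$S_N(\xi)\asymp|\xi|^{-2\gamma}\ \text{ on }Z_N^*,\qquad S_N(0)\lesssim1, \tag{18}$$

and $S_N(\xi)\to S(\xi)$ for fixed $\xi$.

**Lower bound.** There is nothing to prove for $d=1$, so let $d\ge2$. Let $\mathcal G$ be smooth and $\eta$-accurate. The quantity $U_N=\mathbb E\langle(A^+s)^2\rangle$ is bounded below by a positive constant. Cauchy–Schwarz gives

$$\mathbb E\langle\mathcal G(s)A^+s\rangle\ge(1-\eta)U_N.$$

Let $\Sigma$ be the covariance matrix of the grid source. Gaussian integration by parts (Stein, 1981) states that $\mathbb E[\mathcal G(s)s^\top]=\mathbb E[J]\Sigma$, and applies because $J$ grows polynomially. The Fourier eigenvalues of $\Sigma$ are $N^dS_N(\xi)$. Therefore

$$\sum_{\xi\in Z_N^*}\frac{S_N(\xi)}{a_\xi}\,\mathbb E\psi_\xi=\mathbb E\langle\mathcal G(s)A^+s\rangle\ge(1-\eta)U_N.$$

Equations 11 and 18 justify dominated convergence, which gives

$$\sum_{\xi\ne0}\frac{S(\xi)}{4\pi^2|\xi|^2}\,\mathbb E\psi_\xi^\infty>0.$$

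Thus some fixed $\xi\ne0$ has $\psi_\xi^\infty\ne0$ with positive probability. On that event, purification is nondegenerate. Apply Theorem 2.2(b) and let $\alpha\uparrow\gamma-d/2$. This gives $\chi(\mathcal G)\ge2-2/\min(\gamma,d)$.

**Upper bound.** By Equation 16 and the moment bounds, the network in Equation 14 is $\eta$-accurate for large $K$ and small $\delta$. If $d=1$ or $\gamma\ge d$, Equation 17 attains the claimed exponent.

Otherwise $1<\gamma<d$. Fix $\varepsilon>0$ and use the periodogram network, with $\ell$ so large that $\varepsilon(\ell-1)/2\ge d+2$. A real or circular complex centered Gaussian $Y$ of unit variance satisfies

$$\Pr(|Y|^2\le t)\le\sqrt t,\qquad \Pr(|Y|^2\ge t)\le2e^{-t/2}.$$

Fix $\xi\in Z_N^*$ and $N>2\ell$. Among the $2\ell$ distinct frequencies in Equation 10, at least $\ell-1$ are nonzero and lie in distinct conjugate classes. Their coefficients are independent, with variances comparable to $|\xi|^{-2\gamma}$. All $2\ell$ variances are $O(|\xi|^{-2\gamma})$. For suitable constants $c,C'>0$, it follows that

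$$\Pr\big(p_\xi<cN^{-\varepsilon}|\xi|^{-2\gamma}\big)\le N^{-\varepsilon(\ell-1)/2}\le N^{-d-2},$$

$$\Pr\big(p_\xi>C'N^\varepsilon|\xi|^{-2\gamma}\big)\le4\ell e^{-N^\varepsilon/2}.$$

These probabilities are summable over $\xi$ and $N$. By Borel–Cantelli, Lemma A.1 almost surely applies with $\mu=\gamma$ and $E_N=N^\varepsilon$. Hence $\chi(\mathcal G)\le2-2/\gamma+2\varepsilon$, and $\varepsilon$ was arbitrary. □

### A.5 Proof of Theorem 2.5

We compactify the set of frequencies. This reduces uniform bounds to countably many analytic conditions on $\theta$.

**Rescaled Fourier coefficients.** Let $\overline{\mathbb Z}=\mathbb Z\cup\{\infty\}$ be the one-point compactification. For $f\in C^2[0,1]$, put $\mathcal L_0^Nf=\hat f(0)$. For $0<|k|\le N/2$ and $\zeta=e^{-2\pi ik/N}$, summation by parts gives

$$\mathcal L_k^Nf:=N(1-\zeta)\hat f(k)=f(0)-f(1)+\int_0^1f'(x)\zeta^{\lceil Nx\rceil}\,dx.$$

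Define the limiting functionals

$$\mathcal L_0f=\int_0^1f,\qquad \mathcal L_\infty f=f(0)-f(1),\qquad \mathcal L_kf=\mathcal L_\infty f+\int_0^1f'(x)e^{-2\pi ikx}dx\quad(k\ne0,\infty).$$

If $N\to\infty$ and $k_N\to k$ in $\overline{\mathbb Z}$, then $\mathcal L^N_{k_N}\to\mathcal L_k$ in the dual norm of $C^2[0,1]$. For $k=0$ this is the Riemann-sum estimate. For other finite $k$, the step functions converge uniformly. For $k=\infty$, the primitive of $\zeta^{\lceil Nx\rceil}$ is $O(1/|k_N|)$ by the geometric-sum formula, and one more integration by parts proves the claim.

Let $\mathcal L_\xi^N$ and $\mathcal L_\xi$ be the tensor products over the coordinates. Applying one factor at a time shows that they converge in the same way in the dual of $C^{2d}([0,1]^d)$. Put

$$w_N(\xi)=\prod_{i:\,\xi_i\ne0}\omega(\xi_i)\asymp\prod_i(1+|\xi_i|)^2.$$

Then $|\mathcal L_\xi^Nf|^2=w_N(\xi)|\hat f(\xi)|^2$, and Equation 4 becomes

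$$w_N(\xi)q_\xi=\sum_{i,j}C_{ij}\,\mathcal L_\xi^Nf_i\;\overline{\mathcal L_\xi^Ng_j}.$$

**Part (b): the limiting tail.** Let $s$ be smooth. By Lemma 2.1, along any sequence with $N\to\infty$ and $\xi_N\to\xi\in\overline{\mathbb Z}^d$,

$$w_N(\xi_N)q_{\xi_N}\longrightarrow Q_\theta(\xi):=\sum_{i,j}C_{ij}^\infty\,\mathcal L_\xi f_i^\infty\;\mathcal L_{-\xi}g_j^\infty. \tag{19}$$

Here $-\infty=\infty$, and we used that $g_j^\infty$ is real.

The GELU function $\sigma$ is entire. Each $Q_\theta(\xi)$ is built from it by compositions, products and integrals against finite measures on the cube. It is therefore analytic in $\theta$.

**Part (b): no $Q_\theta(\xi)$ vanishes identically.** The identity $\sigma(y)-\sigma(-y)=y$ carries a scalar through a GELU layer in two channels. Four channels carry two scalars. Hence, for $u\in\mathbb R^d$ and $c,\delta\in\mathbb R$, the architecture realizes

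$$\mathcal G(s)=\sigma\big(y+\delta\langle\sigma(y+\delta s)\rangle\big),\qquad y(x)=u\cdot x+c.$$

The inner activation is applied at layer $t_1$, the average at layer $t$, and the outer activation at layer $t_2$. This network has $b=0$, and

$$\lim_{\delta\to0}\delta^{-2}Q_\theta(\xi)=\big|\mathcal L_\xi\,\sigma'(u\cdot x+c)\big|^2.$$

Suppose the right side vanished for all $u$ and $c$. Applying $\partial_{u_1}\cdots\partial_{u_d}$ at $u=0$ to the expression inside the modulus would give

$$\sigma^{(d+1)}(c)\prod_i\mathcal L_{\xi_i}x=0\quad\text{for all }c.$$

But $\mathcal L_0x=1/2$, $\mathcal L_kx=-1$ for every other $k\in\overline{\mathbb Z}$, and $\sigma$ is not a polynomial. This is a contradiction.

**Part (b): uniform bounds.** A nonzero analytic function has a zero set of measure zero, and $\overline{\mathbb Z}^d$ is countable. So for almost every $\theta$, all the $Q_\theta(\xi)$ are nonzero.

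For such $\theta$, we have $w_N(\xi)|q_\xi|\asymp1$. Otherwise this quantity would tend to zero or infinity along some sequence $(N,\xi_N)$ with $N\to\infty$. A subsequence of $\xi_N$ converges in the compact space $\overline{\mathbb Z}^d$, contradicting Equation 19. This proves the two-sided estimate for $q_\xi$.

Lemma A.1, with $p_\xi=|q_\xi|$, $K=0$, $\delta=E_N=1$ and $\mu=d$, now gives $\kappa_N\lesssim N^{2-2/d}$ for the floor reset.

The matching lower bound is trivial for $d=1$. For $d\ge2$, the map $\Theta_N(\psi)=|\psi-\beta_N|+h^2$ is 1-Lipschitz, and $\Lambda_N\ge h^2\max_\xi a_\xi\gtrsim1$. Theorem 2.2(b) with $\alpha>d/2$ applies.

**Part (a).** Let $s$ be continuous. The limits $\beta^\infty$ and $\psi_\xi^\infty$, $\xi\in\mathbb Z^d$, are analytic in $\theta$. They all equal one for weights realizing $\mathcal G(s)=s$ through the pointwise paths. Thus they are all nonzero for almost every $\theta$.

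If $|\xi_N|\to\infty$, then $\hat f_i(\xi_N)\to0$. Indeed, this holds for a fixed smooth function by the bounds on $\mathcal L_\xi^N$. It extends to the uniformly convergent $f_i$ by uniform approximation, since $|\hat f(\xi)|\le\|f\|_\infty$. Equation 4 then gives $\psi_{\xi_N}\to\beta^\infty$.

Consequently, for almost every $\theta$, every sequence $\psi_{\xi_N}$ with $N\to\infty$ has a subsequence with a finite nonzero limit. Hence $|\psi_\xi|\asymp1$ uniformly, and Equation 1 gives $\kappa_N\asymp N^2$. □
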